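# An Index Theorem for Mortal Bandits with Paid Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve exactly a bandit problem in which arms die, used or not, and are replaced by new ones. Lifetimes are geometric, with possibly different means. Before an arm can be played it must pass through a finite-state sequence of tests, which cost money but take no time. An index policy is optimal for every number of arms and every initial state, and its value is explicit. When the slots that hold the arms are identical, the theorem also covers timed and geometric budgeted death together. The index corrects the classical one for competition from arms not yet born. Without the correction, almost all of the reward can be lost.

In the original timed death model, where a test takes a timestep, the same index attains the optimal regret up to a factor $1+o(1)$ as the number of arms and the mean lifetime grow at any relative rate. Here regret is measured from the top payoff, and the payoff distribution has a power-law upper tail. Rewards may be deterministic or Bernoulli. For Bernoulli rewards with top payoff below 1, the tail exponent must exceed 1.

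---

**Theorem 1** (Optional stopping)**.** *Let $Z_0,Z_1,\dots$ be a supermartingale with bounded increments, and let $\tau$ be a stopping time with finite mean. Then $E[Z_\tau]\le E[Z_0]$, with equality for a martingale.* [1]

Chakrabarti, Kumar, Radlinski and Upfal [2] introduced mortal bandits and found an optimal algorithm for infinitely many arms with deterministic rewards. Their proof reorders pulls, which budgeted death allows. Timed death with finitely many arms does not allow it. Rejected arms may be needed again, they may die while they wait, and better arms may be born.

The classical index theorems [3, 4, 5] and their extensions to arriving arms [6, 7] assume that idle arms do not change. Without that assumption the general problem is PSPACE-hard [8], and index policies can fail when arms become unavailable [9]. Approximation guarantees are known for the different problem of selecting one prize from boxes that expire [10, 11]. We know of no earlier exact index theorem for costly search among arms that are born and die independently.

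Our model has $k$ slots, each holding one arm. The arm in slot $j$ is either *ready*, with a known payoff $x\in[0,1]$, or in a finite set $S_j$ of *unfinished* states. The sets $S_j$ are disjoint. Testing an arm in state $s\in S_j$ costs $c(s)>0$ and moves it to a state in $S_j\cup[0,1]$ according to a known Markov kernel. Repeated testing makes every arm ready with probability 1. All states are visible. A timestep has four stages:

1. The algorithm performs any number of tests, adaptively.
2. It plays at most one ready arm and receives that arm's payoff.
3. *Budgeted death:* with probability $b$, the payoff of the played arm drops to 0.
4. *Timed death:* independently for each $j$, with probability $p_j$ the arm in slot $j$ is replaced by a newborn arm whose state has law $\nu_j$.

The reward is payoff minus test costs, discounted by a factor $\beta\in(0,1]$ per timestep. When $\beta=1$ we assume that all $p_j>0$ and consider the long-run average. The slots are *identical* if they have the same $p_j$, $\nu_j$, costs and kernel, up to renaming states.

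The index uses an auxiliary Markov chain $(n_t)$ on $\{0,1\}^k$ with parameter $q\in[0,1]^k$. In each step, the first 1 in the vector, if there is one, is erased with probability $b$. Then each coordinate $j$ is replaced, independently with probability $p_j$, by a Bernoulli($q_j$) variable. Let $e_j$ be the $j$th unit vector, and put

$$w_q(n)=\sum_{t\ge0}\beta^t\big[P_n(n_t\ne0)-P_0(n_t\ne0)\big],\qquad h_j(q)=w_q(e_j),\qquad g_q=\beta E_0[w_q(n_1)].$$

Two copies of the chain driven by the same randomness merge as soon as all coordinates are replaced in one step. So the series converges geometrically and uniformly in $q$, even when $\beta=1$.

The index of a ready arm is its payoff, $\gamma(x)=x$. Suppose $\gamma$ is also given on the unfinished states. Test an arm from state $s$ until it is ready, and let $\kappa(s)$ be the smallest index along this random path, both ends included. For unfinished $s$, let $\kappa'(s)$ be the same minimum with the starting point omitted. Let $q_j(y)$ be the probability that $\kappa>y$ for a newborn arm in slot $j$. We call $\gamma$ a *mortal index* if

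$$c(s)=\int_{\gamma(s)}^1P(\kappa'(s)>y)\,h_j(q(y))\,dy\qquad\text{for all }j\text{ and }s\in S_j. \tag{1}$$

For identical slots we also require that $\gamma$ be the same in every slot. The weight $h_j(q(y))$ is the extra time spent above level $y$ as a result of acquiring an arm above $y$ when no other is present. The index of an arm depends on the parameters of the other slots, but not on their states.

Algorithm **Index** repeatedly selects an arm of highest index. If that index is at most 0, it ends the timestep without playing. Otherwise it tests the arm if it is unfinished, and plays it if it is ready.

For a joint state $\sigma=(\sigma_1,\dots,\sigma_k)$, draw the variables $\kappa(\sigma_j)$ independently and set $n^y_j=\mathbf 1\{\kappa(\sigma_j)>y\}$. Define

$$\Phi(\sigma)=\int_0^1E\big[w_{q(y)}(n^y)\big]\,dy,\qquad G=\int_0^1g_{q(y)}\,dy.$$

**Theorem 2** (Index theorem)**.** *In the model above, assume that $b=0$ or that the slots are identical. Then a mortal index exists, and* Index *is optimal from every initial state $\sigma$. The optimal discounted reward for $\beta<1$ is $\Phi(\sigma)+G/(1-\beta)$. The optimal average reward for $\beta=1$ is $G$. If $\beta=1$ and $b=0$, then*

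$$G=E[\max(0,\kappa_1,\dots,\kappa_k)],$$

*where the $\kappa_j$ belong to independent newborn arms, one from each slot.*

*Proof.* We (a) establish three properties of the auxiliary chain, (b) construct the index, (c) bound the effect of a test on $\Phi$, and (d) bound the effect of a play.

(a) Fix $q$, with equal coordinates if $b>0$, and drop it from the notation. Let $Q$ be the transition operator of the chain, and $U$ that of the replacement stage alone. We claim that

$$w(n)+g=\mathbf 1\{n\ne0\}+\beta\,Qw(n), \tag{2}$$

$$h_j\ge1,\qquad 0\le w(n+e_j)-w(n)\le h_j\quad\text{if }n_j=0, \tag{3}$$

$$\beta\,Uw(n)\le w(n)+g,\quad\text{with equality if }n=0. \tag{4}$$

Let $v_T(n)=\sum_{t<T}\beta^tP_n(n_t\ne0)$. Then $v_{T+1}(n)=\mathbf 1\{n\neq0\}+\beta Qv_T(n)$ and $w(n)=\lim_T\,[v_T(n)-v_T(0)]$. Subtracting the recursion at 0 from the recursion at $n$ and taking limits gives (2).

Suppose $b=0$. Then $Q=U$, so (4) follows from (2). The coordinates evolve independently, and

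$$P_n(n_t=0)=\prod_i\Big[(1-q_i)\big(1-(1-p_i)^t\big)+(1-n_i)(1-p_i)^t\Big].$$

Changing $n_j$ from 0 to 1 lowers this by $(1-p_j)^t$ times the product of the other factors. That product is largest when $n=0$. This proves (3), with

$$h_j(q)=\sum_{t\ge0}\beta^t(1-p_j)^t\prod_{i\ne j}\big(1-q_i+q_i(1-p_i)^t\big). \tag{5}$$

Now suppose $b>0$, so the slots are identical, with death probability $p$. Then $v_T$ depends only on the number $m$ of ones. For $0\le m<k$, put $D_T(m)=v_T(m+1)-v_T(m)$ and

$$\tilde D_T(m)=\beta\big[Uv_T(m+1)-Uv_T(m)\big]=\beta(1-p)\,E[D_T(Y_m)].$$

Here $Y_m$ is the number of ones after replacement among $k-1$ coordinates of which $m$ were ones. It is stochastically increasing in $m$.

We show by induction that $D_T$ is nonincreasing with values in $[0,1/b]$. This is clear for $D_0=0$. If it holds for $D_T$, then it holds for $\tilde D_T$. The recursion for $v_T$ gives

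$$D_{T+1}(0)=1+(1-b)\tilde D_T(0),\qquad D_{T+1}(m)=(1-b)\tilde D_T(m)+b\tilde D_T(m-1)\quad(m\ge1).$$

Thus $D_{T+1}$ is nonnegative, and nonincreasing for $m\ge1$. Since $b\tilde D_T(0)\le1$, we also have $D_{T+1}(1)\le D_{T+1}(0)\le1/b$. This completes the induction, and $T\to\infty$ gives (3). For $m\ge1$ we get $\beta(Uw-Qw)(m)=\lim_Tb\tilde D_T(m-1)\le1$, while $Uw(0)=Qw(0)$. Together with (2), this proves (4).

(b) The integrand of (1) at level $y$ depends on $\gamma$ only through the set $A$ of unfinished states with index above $y$. Start with $y=1$ and $A=\emptyset$. Holding $A$ fixed, lower $y$ and accumulate the integral for every $s\notin A$. Stop when the accumulated integral of some such state first reaches its cost. Give the current $y$ as index to all states for which this happens, add them to $A$, and continue.

Every round ends at a finite level. Indeed, testing terminates, so some $s\notin A$ can become ready along a path whose intermediate states all lie in $A$. Since $h_j\ge1$, the integrand of this state is bounded away from 0 for $y<0$. Each round enlarges $A$, so after finitely many rounds we have a solution of (1). Identical slots are treated symmetrically throughout, so (a) applies at every level.

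(c) Suppose we test the arm in slot $j$, in state $s$, and the joint state moves from $\sigma$ to $\sigma^+$. By the Markov property, $E[\Phi(\sigma^+)]$ is obtained from $\Phi(\sigma)$ by replacing $\kappa(s)=\min(\gamma(s),\kappa'(s))$ with $\kappa'(s)$.

At levels $y<\gamma(s)$ this changes nothing. At a level $y\ge\gamma(s)$ it changes $n_j^y$ from 0 to 1 with probability $P(\kappa'(s)>y)$, independently of the other coordinates. By (3) and (1),

$$E[\Phi(\sigma^+)]-\Phi(\sigma)\le\int_{\max(0,\gamma(s))}^1P(\kappa'(s)>y)\,h_j(q(y))\,dy\le c(s). \tag{6}$$

If $\gamma(s)$ is positive and is the highest index present, then all other coordinates of $n^y$ vanish for $y\ge\gamma(s)$. Both inequalities are then equalities.

(d) Suppose we play an arm of payoff $x$ in joint state $\sigma$, where $x=0$ if no arm is played. Let $\sigma'$ be the state after both kinds of death. An unaffected arm keeps its $\kappa$, and an exhausted arm has $\kappa=0$. A newborn in slot $j$ has $\kappa>y$ with probability $q_j(y)$.

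At a level $0\le y<x$, the played arm is a 1 of $n^y$, so $n^y$ makes one step of $Q$. It does not matter which 1 is erased, because $Uw$ is symmetric when $b>0$. At a level $y\ge x$, no 1 can be erased, so $n^y$ makes one step of $U$. Apply (2) below $x$ and (4) above $x$, and integrate over $y$:

$$x+\beta E[\Phi(\sigma')]\le\Phi(\sigma)+G. \tag{7}$$

If no index exceeds $x$, then $n^y=0$ for all $y\ge x$, and (7) is an equality.

To finish, consider any algorithm. Let $\sigma_t$ be the joint state at the start of timestep $t$, and $r_t$ the reward in that timestep. During the tests, $\Phi$ minus the accumulated cost is a supermartingale by (6). Its increments are bounded, and the number of tests has finite mean because the sets $S_j$ are finite. Theorem 1 and (7) give

$$E[r_t]+\beta E[\Phi(\sigma_{t+1})]\le E[\Phi(\sigma_t)]+G.$$

Summing over $t$,

$$E\sum_{t<T}\beta^tr_t\le\Phi(\sigma_0)+G\sum_{t<T}\beta^t-\beta^TE[\Phi(\sigma_T)].$$

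For Index every inequality is an equality. Since $\Phi$ is bounded, both optimality claims follow as $T\to\infty$.

Finally, let $\beta=1$ and $b=0$. Independent Bernoulli($q_j$) coordinates are stationary for the auxiliary chain. Averaging (2) over them gives $g_q=1-\prod_j(1-q_j)$, and integrating over $y$ gives the formula for $G$. □

Several ingredients of this proof are classical. The running minimum $\kappa$ comes from Weber [12] and from Kleinberg, Waggoner and Weyl [13]. Writing a value function as an integral over levels goes back to Whittle [14]; see also [15]. Computing indices from the top down is as in [16]. The new ingredients are the auxiliary chain and the self-consistent weight $h_j(q(y))$.

When finitely many payoffs occur, the integrands in (b) are step functions. The construction then takes polynomially many linear solves and evaluations of $h_j$, although the joint state space is exponential in $k$. For identical slots with $b=0$, the binomial theorem reduces (5) to the finite sum

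$$h(q)=E\left[\frac1{1-\beta(1-p)^{1+B}}\right],\qquad B\sim\mathrm{Binomial}(k-1,q).$$

For $\beta=1$ and $b=0$, the natural use of [4, 5] would value each arm over its whole expected lifetime. This replaces $h_j(q(y))$ in (1) by $h_j(0)=1/p_j$. Call the result the *classical index*.

**Lemma 3.** *For every $\epsilon\in(0,1)$ there is an instance with two slots, $\beta=1$ and $b=0$, in which* Index *earns at least $1-\epsilon$ per timestep, while the same algorithm with the classical index earns at most $2\epsilon$.*

*Proof.* Let $p_1=1$. Arms in slot 1 are born ready, with payoff 1 with probability $1-\epsilon$ and payoff 0 otherwise. Playing only this slot earns $1-\epsilon$, so Index earns at least as much.

Let $p_2=\epsilon^2$. Arms in slot 2 need one test, of cost $(1-\epsilon)/p_2$, and then have payoff 1. Their classical index is $\epsilon$, so they are tested as soon as slot 1 shows 0. An arm is tested before it dies with probability $\epsilon/(\epsilon+p_2-\epsilon p_2)\ge1-\epsilon$. The payoff is 1 in every timestep, but the average cost is at least $(1-\epsilon)^2$. □

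The next lemma shows that the hypotheses of Theorem 2 cannot simply be dropped. A *priority rule* fixes a ranking of the pairs (slot, state), which may depend on all parameters, and acts on the highest ranked arm or idles. The state of an arm may include its age.

**Lemma 4.** *Under each of the following changes to the model, there is a discounted instance in which no priority rule is optimal from every state: (i) a test is a pull that takes a whole timestep; (ii) one arm has a deterministic lifetime; (iii) $b>0$ and the death probabilities differ.*

*Proof.* Take $\beta=1/2$ and three slots, with all newborn arms ready and of payoff 0. Arm 1 has payoff $0.55$ and $p_1=1$. Arm 3 has payoff $z\in\{0,1/2\}$ and $p_3=0$. In each case below, starting with arm 3 or idling is worse than starting with arm 1.

(i) Let $b=0$ and $p_2=0$. Arm 2 has payoff 0 or 1 with equal probability, and its first pull both yields and reveals this payoff. Starting with arm 2 earns $1+z/2$. Starting with arm 1 earns $1.05+z/4$ at best.

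(ii) Let $b=0$. Arm 2 lives for exactly two timesteps, and one test of cost $0.8$ makes it ready with payoff 1. Only the first two timesteps are affected. Over these, testing at once earns $0.7$. Playing arm 1 first, without testing, earns $0.55+\frac12\max(z,0.2)$ at best.

(iii) Let $b=1$ and $p_2=0$, and let arm 2 be ready with payoff 1. The two values are the same as in (i).

In each case the strictly better choice between arms 1 and 2 reverses when $z$ changes from 0 to $1/2$. The states of these two arms are unchanged, so no ranking makes both choices. □

We now turn to the timed death model of [2], which we call the *pull model*. There are $k$ identical slots with death probability $p=1/L$. There are no budgets or fees, and one arm is pulled per timestep. A newborn arm has a hidden payoff $X\in[0,1]$. We also let it carry a visible label from a finite set, each label having positive probability. The joint law of label and payoff is fixed and known, and the initial arms are newborn.

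A pull returns $X$ in the *deterministic* case and a Bernoulli($X$) variable in the *stochastic* case. Let $a$ be the top of the support of $X$, and let $\Delta=a-X$. The *regret* of an algorithm is the upper limit of the time average of the expected $\Delta$ of the pulled arm. Let $R^*$ be the infimum of the regret over all algorithms. We assume that for some $\alpha>0$,

$$P(\Delta\le\theta)=\Theta(\theta^\alpha)\qquad\text{as }\theta\to0. \tag{8}$$

To apply Theorem 2, regard the first $N$ pulls of an arm as tests, with $N=1$ in the deterministic case. The state $s$ of an unfinished arm consists of its label and its numbers of tests and successes. Its cost is $c(s)=E[\Delta\mid s]$, which is positive by (8). After $N$ tests the arm is ready, and its payoff $x$ is the posterior mean of $X$. Compute the mortal index of this instance with $\beta=1$ and $b=0$. For $k$ independent newborn arms, put

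$$M=\max(0,\kappa_1,\dots,\kappa_k),\qquad W=a-E[M]=a-G.$$

Algorithm **IndexPull** pulls an arm of highest index in each timestep, ignoring the outcome if the arm is ready. If no index is positive, it pulls any arm, ignores the outcome, and does not count the pull as a test.

Call a possibly randomized algorithm *restricted* if it ignores the outcomes of each arm after its first $N$ pulls. Its expected regret in a timestep is $c(s)$ for a test and $a-x$ for a play.

**Lemma 5.** *In the pull model under (8), (i)* IndexPull *has regret at most $W$, and (ii) a restricted algorithm whose expected fraction of test steps has upper limit $\varphi$ has regret at least $W-\theta\varphi-P(a-M>\theta)$, for every $\theta>0$.*

*Proof.* Let $K(\sigma)=E[\max(0,\kappa(\sigma_1),\dots,\kappa(\sigma_k))]$, which is at most $a$. If $\sigma'$ is obtained from $\sigma$ by timed death, integrating (2) gives

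$$\Phi(\sigma)+G=K(\sigma)+E[\Phi(\sigma')].$$

A test step moves from $\sigma_t$ to $\sigma_t^+$ and then, by timed death, to $\sigma_{t+1}$. Apply this identity at $\sigma_t^+$ and use (6). Conditionally on the past,

$$c(s)\ge W+E[\Phi(\sigma_{t+1})]-\Phi(\sigma_t)-E[a-K(\sigma_t^+)].$$

In a play step, (7) gives

$$a-x\ge W+E[\Phi(\sigma_{t+1})]-\Phi(\sigma_t).$$

For IndexPull both are equalities. When no index is positive, the second is an equality with $x=0$, and the actual regret is at most $a$. The terms in $\Phi$ telescope and $K\le a$, which proves (i).

For (ii), draw each arm's whole test path at its birth. Let $M_t$ be the maximum of 0 and the whole-path minima of the arms alive at time $t$. Deaths are independent of paths and actions, so $M_t$ has the law of $M$. The minimum over the rest of a path is at least the minimum over all of it. Hence $K(\sigma_t^+)$ is at least the conditional mean of $M_t$ given the history through the test, and

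$$E[a-K(\sigma_t^+);\text{test at }t]\le E[a-M_t;\text{test at }t]\le\theta\,P(\text{test at }t)+P(a-M>\theta).$$

Averaging over $t$ proves (ii). □

**Lemma 6.** *Suppose an algorithm has regret $R$ in the stochastic pull model. For every $\ell>0$, there is a restricted algorithm with regret at most*

$$R+6\sqrt{\frac{(1-a+R)\ell}{N}}+\frac{6\ell}N+4\min(k,L)\,e^{-\ell}.$$

*Proof.* Draw the first $N$ outcomes of each arm at its birth. Let $\bar X_m$ be the mean of the first $m$ of them, and put

$$I_m=\Big\{\mu\in[0,1]:|\bar X_m-\mu|\le\sqrt{2(1-\mu)\ell/m}+\ell/m\Big\}.$$

By Bernstein's inequality [17], the mean of $m$ i.i.d. variables in $[0,1]$ with variance at most $v$ deviates from its expectation by more than $\sqrt{2v\ell/m}+\ell/m$ with probability at most $2e^{-\ell}$. Thus $P(X\notin I_m\mid X,\text{label})\le2e^{-\ell}$. Moreover,

$$\mu-\mu'\le6\sqrt{(1-\mu)\ell/m}+6\ell/m\qquad\text{for }\mu,\mu'\in I_m. \tag{9}$$

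To see this, let $D=\mu-\mu'>0$ and $\tau=\ell/m$. The triangle inequality gives $D\le2\sqrt{2(1-\mu)\tau}+\sqrt{2D\tau}+2\tau$. Now use $\sqrt{2D\tau}\le D/2+\tau$.

The restricted algorithm simulates the given one. When an arm becomes ready, it draws a private payoff from the arm's posterior and uses it to generate all later outcomes. This preserves the joint law of labels, test outcomes, deaths and decisions. The extra regret is therefore the time average, in the original run, of $E[X-x;\text{pulled arm is ready}]$.

For each arm let

$$Z=\mathbf 1\{X\notin I_N\}+P(X\notin I_N\mid\text{label, first }N\text{ outcomes}),$$

so that $E[Z\mid\text{label}]\le4e^{-\ell}$. Apply (9) with $\mu=X$ and average $\mu'$ over the posterior. This gives

$$X-x\le6\sqrt{(1-X)\ell/N}+6\ell/N+Z.$$

By Jensen's inequality, the first two terms contribute at most the corresponding terms of the lemma.

The $Z$ of the pulled arm is at most the sum of $Z$ over all living arms, whose mean is at most $4ke^{-\ell}$. Alternatively, at most one arm is pulled for the first time in each timestep. Only its label is informative at that moment, and its remaining lifetime has mean $L$ independently of $Z$. So the average contribution of $Z$ is also at most $4Le^{-\ell}$. □

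**Theorem 7.** *Consider the pull model under (8). Let $d=0$ in the deterministic case. In the stochastic case let $d=1$ if $a=1$; if $a<1$, let $d=2$ and assume $\alpha>1$. Put*

$$\rho=\max\big(k^{-1/\alpha},\,L^{-1/(\alpha+1)}\big),\qquad\eta=\frac{\alpha+1-d}2>0,$$

*and take $N=\lceil\rho^{-d-\eta}\rceil$ in the stochastic case. Then, as $\min(k,L)\to\infty$,*

$$R^*\le\text{regret of IndexPull}\le W\le(1+o(1))R^*.$$

*Proof.* By Lemma 5, only the last inequality needs proof. We show (a) that $R^*=\Omega(\rho)$, (b) that a single arm can be screened cheaply, (c) that $M$ is therefore close to $a$ with high probability, and (d) that $R^*\ge W-o(\rho)$.

Implicit constants depend only on the law of a newborn arm. Put $\ell=\log^2(1/\rho)$, $\epsilon=\rho\,\ell^{4/\alpha}$ and $y=a-4\epsilon$, which is positive for small $\rho$. Then

$$k\epsilon^\alpha\ge\ell^4,\qquad L\epsilon^{\alpha+1}\ge\ell^4,\qquad N\rho^{\alpha+1}\le2\rho^\eta,\qquad\min(k,L)\le\rho^{-\alpha-1},$$

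and $e^{-\ell}$ is eventually smaller than every power of $\rho$. Let $m_0>0$ be the least value of $E[\Delta\mid\text{label}]$. For every label, $P(\Delta\le\theta\mid\text{label})=O(\theta^\alpha)$ uniformly in $\theta>0$.

(a) Let $\theta$ be a small constant multiple of $k^{-1/\alpha}$. With probability at least $1/2$, no living arm has $\Delta\le\theta$. Hence $R^*\ge\theta/2$.

Now let $\theta$ be a small constant multiple of $L^{-1/(\alpha+1)}$. Given the history before an arm's first pull, the sum of $\theta-\Delta$ over its pulls up to any horizon has mean at most $\theta-m_0+O(L\theta^{\alpha+1})\le0$. Summing over arms gives $R^*\ge\theta$.

(b) We give a rule for testing one newborn arm that has expected cost $O(\ell)$ and satisfies

$$E[(x-y)^+;\text{the arm becomes ready}]=\Omega(\epsilon^{\alpha+1}). \tag{10}$$

In the deterministic case, one test suffices by (8).

In the stochastic case, abandon the arm at the first $m\le N$ for which $I_m$ contains no $\mu\ge a-\epsilon$. Call the arm *kept* if this never happens. Since $c(s)$ and $x$ are posterior means, the expected cost is $E[\Delta\cdot\text{number of tests}]$, and the left side of (10) is at least $E[X-y;\text{kept}]$.

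Except with probability $2Ne^{-\ell}$, we have $X\in I_m$ for all $m\le N$. The exceptional event changes both expectations by $O(N^2e^{-\ell})$, which is negligible. Outside it there are two cases.

- Arms with $\Delta\le4\epsilon$ have $X-y\ge0$, and they contribute $O(N\epsilon^{\alpha+1})=o(1)$ to the expected cost. Those with $\Delta\le\epsilon$ are kept and have $X-y\ge3\epsilon$.
- Suppose $\Delta>4\epsilon$ and the arm is not abandoned after $m$ tests. By (9), $3\Delta/4\le6\sqrt{(1-a+\epsilon)\ell/m}+6\ell/m$. Hence
$$m=O\Big(\ell\Big(\frac{1-a}{\Delta^2}+\frac1\Delta\Big)\Big)=O(\ell\epsilon^{-d})=o(N).$$
So the arm is not kept, and its cost is $O(\ell(1+(1-a)/\Delta))$. This has mean $O(\ell)$, because either $a=1$, or $\alpha>1$ and $E[1/\Delta]<\infty$.

The cost bound and (10) follow.

(c) Write $q(u)$ for the common value of the $q_j(u)$. The $t$th term of (5) is nonnegative and lies between $1-(1+kq)t/L$ and $(1-p)^t$. Therefore

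$$\frac L{2(1+kq)}\le h(q)\le L.$$

We claim that $kq(y)\ge\ell$ for small $\rho$. Suppose not. Since $q$ is nonincreasing, $h(q(u))\ge L/(4\ell)$ for all $u\ge y$. For a single arm, define

$$\Psi(s)=\int_y^aP(\kappa(s)>u)\,h(q(u))\,du.$$

By (1), a test raises $\Psi$ in expectation by at most its cost, exactly as in (6). The mean of $\Psi$ for a newborn arm is at most $4\epsilon Lq(y)$. Also $\Psi\ge0$, and a ready arm has $\Psi(x)\ge(x-y)^+L/(4\ell)$. Applying Theorem 1 to the rule from (b),

$$4\epsilon Lq(y)\ge\Omega(L\epsilon^{\alpha+1}/\ell)-O(\ell)=\Omega(L\epsilon^{\alpha+1}/\ell).$$

This gives $kq(y)=\Omega(k\epsilon^\alpha/\ell)=\Omega(\ell^3)$, a contradiction. Hence

$$P(a-M>4\epsilon)\le(1-q(y))^k\le e^{-\ell},\qquad W\le5\epsilon. \tag{11}$$

(d) Consider a restricted algorithm with regret at most $W$, and let $\delta=\rho^{1-\eta/(2\alpha)}$. Pulls of arms with $\Delta>\delta$ occupy a fraction at most $5\epsilon/\delta$ of the timesteps. First pulls occupy a fraction at most $5\epsilon/m_0$. Each first pull finds an arm with $\Delta\le\delta$ with conditional probability $O(\delta^\alpha)$, and that arm is tested at most $N$ times. So

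$$\varphi=O\Big(\frac\epsilon\delta+N\delta^\alpha\epsilon\Big)=O\Big(\ell^{4/\alpha}\big(\rho^{\eta/(2\alpha)}+\rho^{\eta/2}\big)\Big),$$

and $\epsilon\varphi=o(\rho)$. By (11) and Lemma 5 with $\theta=4\epsilon$, every restricted algorithm has regret at least $W-o(\rho)$.

In the deterministic case later pulls reveal nothing new, so this covers all algorithms. In the stochastic case, Lemma 6 turns an algorithm with regret $R\le W\le5\epsilon$ into a restricted one with regret at most $R+\rho^{1+\eta/2-o(1)}=R+o(\rho)$. In both cases $R^*\ge W-o(\rho)$, and (a) completes the proof. □

For example, take deterministic rewards, a single label, and payoffs uniform on $[0,1]$. Equation (1) becomes $1/2=L(1-\gamma)^2/2$, so a newborn arm has index $1-\sqrt p$. As $k$ and $1/p$ grow at any relative rate, the optimal regret per timestep is

$$(1+o(1))\left(\sqrt p+\frac{(1-\sqrt p)^{k+1}}{k+1}\right).$$

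The first term matches the infinite-armed bound of [2], and the second is the cost of having only $k$ arms.
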